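# The Constrained Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Steiner trees in an undirected graph whose edges carry $k$ nonnegative costs, each with its own budget. For fixed $k$ and $\epsilon>0$, we give a deterministic polynomial-time algorithm that exceeds no budget by more than a factor $\ln 4+\epsilon$, provided some Steiner tree meets all of them. This matches the guarantee of Byrka, Grandoni, Rothvoß and Sanità for a single cost. If that tree also obeys degree bounds $b_v$, a randomized algorithm achieves the same factor with degrees at most $4b_v+C$, where $C$ depends only on $k$ and $\epsilon$. The method also gives the factor $3/2+\epsilon$ for weighted tree augmentation with a fixed number of budgets.

**Keywords**: Approximation algorithm, Steiner trees, budgets, degree bounds, Lagrangean relaxation.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with terminals $R\subseteq V$, nonnegative rational edge costs $c_1,\dots,c_k$ and budgets $L_1,\dots,L_k$. The *constrained Steiner tree problem* asks for a tree $T$ containing $R$ with $c_i(T)\le L_i$ for every $i$. An *$\alpha$-approximation* is an algorithm that returns a Steiner tree with $c_i(T)\le\alpha L_i$ for all $i$ whenever the problem is feasible.

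For spanning trees, Ravi and Goemans [12] showed that a second criterion is almost free. They improved the factor 2 lost by parametric search to $1+\epsilon$, by walking between adjacent optima of a Lagrangean relaxation. We ask whether extra criteria remain free when the underlying problem is NP-hard. Their argument does not apply directly, since two good Lagrangean solutions need not be joined by a walk through good solutions. Nevertheless, the single-cost factor $\ln4+\epsilon$ of Byrka et al. [2] survives.

**Theorem 1.1** For any fixed $\epsilon>0$, the constrained Steiner tree problem has a deterministic $(\ln4+\epsilon)$-approximation. It runs in time $I^{O(k\log 2k)}$ on inputs of length $I$, which is polynomial for fixed $k$.

Degree bounds add $n$ more constraints. Even for one cost, the best factor we know of with degrees $O(b_v)$ is 2, obtained by iterative rounding [9].

**Theorem 1.2** Fix $k$ and $\epsilon>0$. There are a constant $C$ and a randomized polynomial-time algorithm with the following property. Suppose some Steiner tree meets the $k$ budgets and has degree at most $b_v$ at each vertex $v$, for given positive integers $b_v$. Then, with probability at least $3/4$, the algorithm returns a Steiner tree $T$ with
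$$c_i(T)\le(\ln4+\epsilon)L_i\quad\text{for all }i,\qquad \deg_T(v)\le 4b_v+C\quad\text{for all }v.$$

In *weighted tree augmentation* we are given a tree and a set of additional edges, called links. We must choose links whose tree paths cover the tree.

**Theorem 1.3** For fixed $k$ and $\epsilon>0$, weighted tree augmentation with $k$ nonnegative link costs and $k$ budgets has a deterministic polynomial-time $(3/2+\epsilon)$-approximation.

All three algorithms walk through feasible solutions in small steps, and none of the intermediate solutions has to be good. What we control is a forecast of each final cost. In the deterministic algorithms, the forecasts supply the Lagrange multipliers for the next step. For Theorem 1.2 we then delete the edges at overloaded vertices and reconnect. The difficulty is that a long path may meet an overloaded vertex almost surely. We bound the repair cost by averaging over a random network that occurs only in the analysis.

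### Related work

Marathe et al. [10] turn a $\rho$-approximation into a $(2\rho,2\rho)$-approximation for two criteria of the same type. Adding the normalized costs gives $k\rho$ for $k$ criteria. Approximation schemes with several budgets are known for problems such as spanning trees and matchings, whose single-cost versions are polynomial [3, 7, 12]. Taziki and Vakilian [14] study network design under the maximum of several cost functions. We know of no earlier factor below 2 for Steiner trees with two budgets.

Degree-bounded network design was treated as a bicriteria problem in [13]. Lau and Singh [9] obtain twice the optimum cost with degrees $b_v+3$. Theorem 1.2 has the better cost guarantee and the weaker degree guarantee.

Witness trees and the constant $\ln4$ come from [2], and harmonic potentials on witnesses from [6]. Our moves are essentially those of the local search of Traub and Zenklusen [16], which gives $\ln4+\epsilon$ and $3/2+\epsilon$ for one cost. Exponential potentials follow Raghavan [11]. Our contributions are the forecast, which controls every criterion separately, and the repair argument.

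Section 2 analyzes the walk. Sections 3 to 5 prove Theorem 1.1, and Sections 6 and 7 prove the other two theorems.

## 2 Lagrangean relaxation

We assume $\epsilon\le1/4$. A zero budget is enforced by deleting edges, and the other costs are scaled so that their budgets are 1. The *size* of an edge is $\sigma(e)=\sum_ic_i(e)$.

A *configuration* consists of a multiset $F$ of edges and a set $U$ of *witnesses*. Each copy $e\in F$ carries a set $W_e\subseteq U$ with $1\le|W_e|\le J$. A *move* does three things:

- It *retires* a set $D\subseteq U$, and may discard further witnesses.
- It deletes the copies that are left without a witness.
- It adds copies $F^+$ carrying new witnesses.

For a cost $c\ge0$, let $c(u)$ be the total cost of the copies carrying $u$. The move is *$\Delta$-light* for $c$ if $c(F^+)\le\Delta$ and $\sum_{u\in D}c(u)\le\Delta$.

Fix $0<\theta\le1/(2J)$ and a random variable $X\in\{1,\dots,J\}$. A random move is *fair* for $c$ with budget $B$ if it retires each witness with probability at least $\theta$, and
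$$\mathbb E\sum_{e\in F^+}c(e)\,g(|W_e|)\le\theta B\,\mathbb E g(X)$$
for every nondecreasing $g\ge0$.

Let $0<\eta\le1/2$. With $H_j$ the $j$th harmonic number, put
$$\kappa=(1-\eta)\theta,\qquad \rho=\frac{1+\eta}{1-\eta}\,\mathbb E H_X .$$
Define $g_\tau$ on $\{0,\dots,J\}$ by $g_\tau(0)=0$ and, for $j\ge1$,
$$g_0(j)=1,\qquad g_{\tau+1}(j)=g_\tau(j)-\kappa j\,d_\tau(j),\qquad d_\tau(j)=g_\tau(j)-g_\tau(j-1).$$
One may read $g_\tau(j)$ as a pessimistic estimate of the chance that a copy with $j$ witnesses survives $\tau$ more moves.

**Lemma 2.1** Each $g_\tau$ is nondecreasing and concave, with values in $[0,1]$. For $j\ge1$,
$$(1-\kappa)^\tau\le g_\tau(j)\le J(1-\kappa)^\tau\qquad\text{and}\qquad\sum_{\tau\ge0}g_\tau(j)\le H_j/\kappa .$$

**Proof:** Put $d'_\tau(j)=d_\tau(j)-d_\tau(j+1)$ for $j<J$. The recursion gives
$$d_{\tau+1}(j)=(1-\kappa j)d_\tau(j)+\kappa(j-1)d_\tau(j-1),$$
$$d'_{\tau+1}(j)=(1-\kappa(j+1))d'_\tau(j)+\kappa(j-1)d'_\tau(j-1).$$
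So $d_\tau$ and $d'_\tau$ stay nonnegative, which proves the first claim. The two-sided bound follows because $g_\tau(1)=(1-\kappa)^\tau$. Telescoping the recursion gives $\sum_\tau d_\tau(j)\le1/(\kappa j)$, and summing over $1,\dots,j$ gives the last claim. ∎

Suppose the initial configuration costs at most $M\Delta$, where $M\ge1$. We make $N$ moves, where $N$ is the least integer with $JM(1-\kappa)^N\le1$. They are numbered $N-1,\dots,0$, so exactly $\tau$ moves follow move $\tau$. When $\tau$ moves remain, define
$$\Phi_\tau=\sum_{e\in F}c(e)\,g_\tau(|W_e|),\qquad a_\tau=(1+\eta)\theta\sum_{j=\tau}^{N-1}\mathbb Eg_j(X),\qquad \Psi_\tau=e^{\beta(\Phi_\tau-a_\tau B)},$$
where $\beta=\eta/\Delta$. Here $\Phi_\tau$ is the forecast and $a_\tau B$ is its allowance. Lemma 2.1 gives $a_\tau\le\rho$, $\Psi_N\le e^\eta$, and
$$(1-\kappa)^\tau c(F)\le\Phi_\tau\le\rho B+\frac\Delta\eta\ln\Psi_\tau. \tag{1}$$

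Just before move $\tau$, give each witness the price $p(u)=\sum_{e:\,u\in W_e}c(e)\,d_\tau(|W_e|)$, which is at most $c(u)$. Put
$$\zeta=\kappa\,p(U)-(1+\eta)\theta B\,\mathbb Eg_\tau(X).$$
For a candidate move, let $f=\sum_{e\in F^+}c(e)g_\tau(|W_e|)$ and $\xi=(1+\eta)f-(1-\eta)p(D)$.

**Lemma 2.2** A $\Delta$-light move gives $\Psi_\tau\le\Psi_{\tau+1}e^{\beta\zeta}(1+\beta\xi)$. A fair move has $\mathbb E\xi\le-\zeta$. If the move is fair and always $\Delta$-light, then
$$\mathbb E\Psi_\tau\le\Psi_{\tau+1}\qquad\text{and}\qquad\Psi_\tau\le e^{2\eta}\Psi_{\tau+1}.$$

**Proof:** Replacing $g_{\tau+1}$ by $g_\tau$ raises the forecast of the old configuration by exactly $\kappa p(U)$. By concavity, retiring $D$ then lowers it by at least $p(D)$. Hence
$$\Psi_\tau\le\Psi_{\tau+1}e^{\beta\zeta}e^{y},\qquad y=\beta(f-p(D)).$$
Lightness gives $|y|\le\eta$. Therefore $e^y\le1+y+\eta|y|\le1+\beta\xi$.

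The bound $\mathbb E\xi\le-\zeta$ is immediate from fairness. It implies $\mathbb E\Psi_\tau\le\Psi_{\tau+1}e^{\beta\zeta}(1-\beta\zeta)\le\Psi_{\tau+1}$. Finally, $\zeta\le\theta p(U)\le\mathbb Ep(D)\le\Delta$, so $\beta\zeta+y\le2\eta$. ∎

Now take $k$ costs with budgets $B_i$ and a common $\Delta$, and index the quantities above by $i$. Set $\lambda_i=\Psi^i_{\tau+1}e^{\beta\zeta_i}$. A *Lagrangean step* is a move that is $\Delta$-light for every $c_i$ and satisfies
$$\sum_i\lambda_i(\xi_i+\zeta_i)\le0. \tag{2}$$
If a random move is fair and always light for every $c_i$, then one of its outcomes satisfies (2), whatever the nonnegative multipliers are.

**Lemma 2.3** As long as only Lagrangean steps are made, the configuration with $\tau$ moves remaining satisfies, for every $i$,
$$(1-\kappa)^\tau c_i(F)\le\rho B_i+\frac\Delta\eta\ln 3k .$$

**Proof:** By Lemma 2.2 and (2),
$$\sum_i\Psi^i_\tau\le\sum_i\lambda_i(1+\beta\xi_i)\le\sum_i\lambda_i(1-\beta\zeta_i)\le\sum_i\Psi^i_{\tau+1}.$$
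The sum therefore stays at most $ke^\eta\le 3k-1$, and (1) applies. ∎

## 3 The approximation algorithm

Choose an integer $h\ge1$ and a rational $\eta$, depending only on $\epsilon$, with
$$\Bigl(1+\frac1h\Bigr)\frac{1+\eta}{1-\eta}\ln4\le\ln4+\frac\epsilon3 .$$
Let $r=2^h$. Choose a rational $\delta=\Theta_\epsilon(1/\log2k)$ with $(2r\delta/\eta)\ln20k\le\epsilon/3$.

Put $s(e)=\lfloor n\sigma(e)/\delta\rfloor$, and call a tree $Y$ *small* if $s(Y)\le n$. A small tree has $\sigma(Y)\le2\delta$. The *full components* of a Steiner tree are the subtrees obtained by cutting it at its terminals. We may assume $b_v\le n$, and we take $b_v=n$ if no degree bounds are given.

For now we make the following assumption, which Section 5 removes.

**(S)** There is a Steiner tree $T^*$ with $c_i(T^*)\le L_i\le1$ and $\deg_{T^*}(v)\le b_v$, whose leaves are terminals and whose full components are small.

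**Theorem 3.1** Under (S), a Steiner tree with $c_i(T)\le(\ln4+\epsilon/3)L_i+\epsilon/3$ for all $i$ can be found deterministically. For fixed $\epsilon$, the time is polynomial in the input length.

### 3.1 Fractional components

A *component* $K$ consists of a set $A_K\subseteq R$ with $2\le|A_K|\le r$, a *sink* $t_K\in A_K$, and a small tree $Y_K$ that contains $A_K$ and has all its leaves in $A_K$. Fix a root terminal $t_0$. Let $B_i=(1+1/h)L_i$ and $B_v=(1+1/h)b_v$. We add side constraints to the relaxation of [2]:
$$\begin{array}{ll}
\sum\{x_K: A_K\cap S\ne\emptyset,\ t_K\notin S\}\ge1 & \emptyset\ne S\subseteq R-t_0,\\[2pt]
\sum_Kx_K\,c_i(Y_K)\le B_i & i=1,\dots,k,\\[2pt]
\sum_Kx_K\deg_{Y_K}(v)\le B_v & v\in V,\\[2pt]
x\ge0.
\end{array}\tag{LP}$$

**Lemma 3.2** Under (S), the system (LP) is feasible.

**Proof:** We use the theorem of Borchers and Du [1]. It states that a Steiner tree with nonnegative edge weights has subtrees $Y_j$, spanning terminal sets $A_j$ of size at most $2^h$, such that the $A_j$ form a connected hypergraph on the terminals and the total weight is at most $1+1/h$ times that of the tree. Apply it to each full component of $T^*$. The resulting subtrees are small.

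Order the sets so that each contains $t_0$ or a terminal of an earlier set, and make such a terminal its sink. The first set that meets $S$ then has its sink outside $S$, so the cut constraints hold.

A nonnegative combination of the cost and degree constraints is an edge weighting. Thus every such combination is satisfied by one of these finitely many integral solutions. By the minimax theorem, a convex combination of them satisfies all the constraints. ∎

Fix a solution $x$. For a partition $\pi$ of $R$, let $n_K(\pi)$ be the number of parts meeting $A_K$. Adding the cut constraints of the parts that avoid $t_0$ gives
$$\sum_Kx_K\,(n_K(\pi)-1)\ge|\pi|-1. \tag{3}$$

### 3.2 The moves

A witness is a path between two terminals, contained in a small tree. It is carried by one copy of each of its edges. Viewed as edges between their endpoints, the witnesses always form a spanning tree on $R$. In particular, $F$ always connects $R$.

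A move with component $K$ retires a set $D$ of $|A_K|-1$ witnesses such that $U-D$ becomes a spanning tree when $A_K$ is contracted. Call such a set *admissible*. The move adds a copy of $Y_K$ and chooses a spanning tree on $A_K$. The corresponding paths in $Y_K$ are the new witnesses.

The next two lemmas adapt arguments from [2]. Set $J=r$, and let $X\in\{1,\dots,r\}$ satisfy $\Pr[X>j]=2^{-j}$ for $0\le j<r$. Then $\mathbb EH_X\le\sum_{j\ge1}2^{1-j}/j=\ln4$.

**Lemma 3.3** The spanning tree on $A_K$ can be chosen at random so that $|W_e|$ is stochastically dominated by $X$ for each $e\in Y_K$.

**Proof:** Root $Y_K$, and represent each terminal of $A_K$ by a new leaf attached to it. Insert auxiliary edges so that every vertex has at most two children. Each leaf is labelled by its terminal. Every other vertex copies the label of a child chosen uniformly and independently. At each vertex with two children, join the labels of those children. By induction this produces a spanning tree on $A_K$.

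A witness through $e$ must end at the label of the lower endpoint of $e$. Above $e$, the first vertex with two children creates one such witness. Each further one requires that label to have won one more coin toss. Hence $\Pr[|W_e|>j]\le2^{-j}$. Also $1\le|W_e|<r$. ∎

**Lemma 3.4** For every configuration, there are distributions over admissible sets $D_K$ such that $\sum_Kx_K\Pr[u\in D_K]\ge1$ for all $u\in U$.

**Proof:** By the minimax theorem it suffices, for any prices $p\ge0$, to find admissible sets with $\sum_Kx_Kp(D_K)\ge p(U)$. Contract $A_K$ in $U$, and let $D_K$ be the complement of a minimum-price spanning tree.

For $t\ge0$, let $\pi_t$ be the partition of $R$ formed by the witnesses of price at most $t$. Then $U$ has $|\pi_t|-1$ witnesses of price above $t$. By Kruskal's algorithm, $U-D_K$ has $|\pi_t|-n_K(\pi_t)$ of them, so $D_K$ has $n_K(\pi_t)-1$. Apply (3) and integrate over $t$. ∎

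The degree constraints imply $\sum_Kx_K\le n^2$. Let $\theta=1/(2rn^2)$. The *random move* selects $K$ with probability $\theta x_K$, and does nothing with the remaining probability. It then chooses $D$ and the new witnesses as in the two lemmas.

This move is fair for $c_i$ with budget $B_i$, and is $2r\delta$-light. Regard the degree of $v$ as the cost that is 1 on the edges at $v$. For that cost, the move is fair with budget $B_v$, and is $2r$-light.

### Proof of Theorem 3.1:

By (S), there is a spanning tree on $R$ whose edges are realized by small paths. Start with these paths as witnesses, and take $M=100n$. Make $N$ Lagrangean steps with $\Delta=2r\delta$. They exist because the random move is fair and light. By Lemma 2.3,
$$c_i(F)\le\rho B_i+\frac{2r\delta}\eta\ln3k\le\Bigl(\ln4+\frac\epsilon3\Bigr)L_i+\frac\epsilon3 .$$
Return any Steiner tree contained in $F$. The next section bounds the running time. ∎

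## 4 Implementation

The cut constraints of (LP) involve only the total weight of the components with each terminal set and sink. In terms of these $n^{O(r)}$ totals, they say that every terminal can send a unit flow to $t_0$. So (LP) can be written with polynomially many rows.

Separation for the dual asks for a small tree of minimum nonnegative weight containing a given set of at most $r$ terminals. The Dreyfus–Wagner recursion [4] finds one if we add an index in $\{0,\dots,n\}$ for the value of $s$. The ellipsoid method therefore gives a solution $x$ of polynomial support.

The initial configuration is found by shortest paths with respect to $s$. Each component in the support has $n^{O(r)}$ admissible sets and a constant number of spanning trees on $A_K$. So we can find a Lagrangean step by enumeration, and the distributions of Lemma 3.4 by linear programming. The number $N$ of moves is polynomial.

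All quantities in (2) are rationals of polynomial length, except the $\lambda_i$. These are at most exponential in a polynomial, and we replace them by nonnegative rational approximations. Polynomially many bits make the resulting increase of $\sum_i\Psi^i_\tau$ at most $1/N$ per step. The sum then stays at most $3k$, so Lemma 2.3 still holds.

## 5 Removing the assumption

Let $T^*$ be a feasible tree whose leaves are terminals, and root it at a terminal. Process its non-root vertices from the bottom up. The *branch* of $v$ consists of its parent edge and the branches of its children that have not been cut off. If this branch has $s>n$, cut it off and put the parent edge of $v$ into a set $E_0$. The branches cut off are edge-disjoint, so
$$|E_0|\le s(T^*)/n\le k/\delta .$$

Make the endpoints of $E_0$ terminals. Replace budget $i$ by $L_i=1-c_i(E_0)$, and then set all costs on $E_0$ to zero. Each full component of $T^*$ is now either an edge of $E_0$ or lies in a branch that was not cut off. Hence (S) holds.

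For this choice of $E_0$, the tree of Theorem 3.1 has original costs at most
$$c_i(E_0)+(\ln4+\epsilon/3)(1-c_i(E_0))+\epsilon/3\le\ln4+2\epsilon/3. \tag{4}$$
We try every set of at most $k/\delta=O_\epsilon(k\log2k)$ edges and keep the tree that minimizes $\max_ic_i(T)$. This proves Theorem 1.1.

## 6 Degree bounds

For every choice of $E_0$ we run the following algorithm, and we return any output that has the guarantees of Theorem 1.2.

1. From the initial configuration, make $N$ random moves. Let $F$ be the result.
2. Call $v$ *overloaded* if $\deg_F(v)>\frac32b_v+C_0$, counting copies. The constant $C_0$ is chosen below. Delete all edges at overloaded vertices to obtain $F'$.
3. Solve the linear program below and round it to reconnect $F'$.

The program minimizes $\sigma(y)$ over $y\ge0$ subject to
$$\begin{array}{ll}
y(\partial S)\ge1 & \text{for each } S\subseteq V \text{ that separates terminals and has } F'\cap\partial S=\emptyset,\\[2pt]
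y(\partial v)\le\frac52b_v & v\in V,
\end{array}\tag{5}$$
where $\partial S$ is the set of edges leaving $S$. We analyze a choice of $E_0$ for which (S) holds.

**Theorem 6.1** For a suitable $C_0=C_0(k,\epsilon)$, with probability at least $0.89$ the system (5) has a solution with $\sigma(y)\le\epsilon/6$.

We first fix multipliers that do not depend on the walk. A *path tree* is a spanning tree on $R$ whose edges are realized by simple paths of $G$. Its edges are counted with multiplicity.

**Lemma 6.2** There are numbers $\mu_v\ge0$ with $\sum_v\mu_vb_v\le8k$, and a random path tree $P$ with $\mathbb E\deg_P(v)\le\frac94b_v$ for all $v$. Every outcome of $P$ is a minimum path tree for the lengths
$$\ell(vw)=\sigma(vw)+\mu_v+\mu_w .$$

**Proof:** Doubling $T^*$ gives a path tree of size at most $2k$ with degrees at most $2b_v$. Minimize $\mathbb E\sigma(P)$ over distributions that satisfy the stated degree bounds, and let $\mu$ be an optimal dual solution. Complementary slackness makes every outcome $\ell$-minimum. By duality, the optimum value is
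$$\min_P\ell(P)-\tfrac94\sum_v\mu_vb_v\le2k-\tfrac14\sum_v\mu_vb_v .$$
This value is nonnegative, which gives the bound on $\mu$. ∎

The constraints of (LP) now imply
$$\sum_Kx_K\,\ell(Y_K)\le2k+2\sum_v\mu_vb_v\le18k. \tag{6}$$

Let $\alpha=\epsilon/(6480k)$. Independently of the walk, sample each component $K$ independently with probability $1-e^{-\alpha x_K}$. Let $Z_0$ be the union of the sampled trees. Call the terminals and the vertices of $Z_0$ *anchors*. Cutting $Y_K$ at its anchors divides it into *pieces*. A piece is a tree with at most $r$ leaves, and its anchors are exactly its leaves.

A move *survives* if one of the witnesses it created is present at the end. Let $Z$ be the union of $Z_0$ with all pieces of surviving moves that contain an overloaded vertex.

Let $\mathcal E$ be the event that every initial witness is retired. It fails with probability at most $n(1-\theta)^N\le1/100$.

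**Lemma 6.3** For any walk in $\mathcal E$, the system (5) has a solution with $\sigma(y)\le3\,\mathbb E_{Z_0}\ell(Z)$.

**Proof:** Fix $Z_0$ and an outcome of $P$. Assign to each anchor $w$ a terminal $t(w)$ connected to it in $Z_0$, with $t(w)=w$ for terminals. Cut every final witness at its anchors. Each segment lies in one piece, so it is contained in $F'$ or in $Z$. If its ends are $w$ and $w'$, then $t(w)$ and $t(w')$ are connected in $F'\cup Z_0$ or in $Z$.

Let $\pi$ be the partition of $R$ given by the connected components of $F'\cup Z_0$. We have shown that the terminal pairs connected in $Z$ join up all parts of $\pi$. Doubling a spanning forest of $Z$ therefore gives paths between terminals, of total length at most $2\ell(Z)$, that connect these parts.

Now $P$ is a minimum spanning tree on $R$ for the distances defined by $\ell$. A minimum spanning tree contains a minimum spanning tree of every contraction. So some set $P'$ of its paths connects the parts of $\pi$ and has $\ell(P')\le2\ell(Z)$.

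The multiset $Z_0+P'$ satisfies the cut constraints of (5), and its size is at most $3\ell(Z)$. Let $y$ be its expectation over $Z_0$ and $P$. Then $y(\partial v)\le2\alpha b_v+\frac94b_v\le\frac52b_v$. ∎

Thus the degrees of $Z_0$ only need to be bounded on average. Its purpose is to cut long paths into pieces that meet few other components.

**Lemma 6.4** Let $C_0>r$. Fix a component $K$, an edge $e\in Y_K$ and a move number $\tau$. Consider the event that $\mathcal E$ holds, move $\tau$ selects $K$, and the piece of $Y_K$ containing $e$ has an overloaded vertex. Its probability is at most $\theta x_K\gamma$, where
$$\gamma=r\,e^{3\eta-\eta C_0/(2r)}+\frac{2r^2}{\alpha\,(C_0/r-1)} .$$

**Proof:** Let $\mathcal A$ be the event that move $\tau$ selects $K$. Given $Z_0$ and all earlier moves, it has probability $\theta x_K$. We treat the leaves and the inner vertices of the piece separately.

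*Leaves.* Fix $Z_0$, and hence the at most $r$ leaves. For a leaf $v$, let $\Psi$ be the potential of the degree of $v$, with $\Delta=2r$. Lemma 2.2 bounds the expected growth of $\Psi$ by 1 before and after move $\tau$. During move $\tau$ the growth is at most $e^{2\eta}$. Hence
$$\mathbb E[\mathbf 1_{\mathcal A}\Psi_0]\le\theta x_Ke^{3\eta}.$$
We have $\rho B_v\le(\ln4+\epsilon/3)b_v\le\frac32b_v$. By (1), an overload at $v$ forces $\Psi_0\ge e^{\eta C_0/(2r)}$. Markov's inequality gives the first term of $\gamma$.

*Inner vertices.* Let $m$ be the total $x$-value of the components whose trees contain an inner vertex of the piece. Consider the at most $r$ paths in $Y_K-e$ from an endpoint of $e$ to a leaf of $Y_K$. Every inner vertex lies on one of these paths, before its first anchor.

For one such path and any $t\ge0$, take the shortest initial segment, if there is one, that is met by components of total value above $t$. It is free of anchors with probability at most $e^{-\alpha t}$. Integrating over $t$ and summing over the paths gives $\mathbb Em\le r/\alpha$.

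Fix $Z_0$ again, and let $\tau'\ne\tau$. Move $\tau'$ creates at most $r$ witnesses. It is followed by at least $\tau'-1$ moves other than move $\tau$, and each of these retires a given live witness with conditional probability at least $\theta$. So
$$\Pr[\mathcal A,\ \text{move }\tau'\text{ selects }K'\text{ and survives}]\le\theta x_K\cdot\theta x_{K'}\cdot r(1-\theta)^{\tau'-1}.$$
Let $Q$ count the surviving moves, other than move $\tau$, whose trees contain an inner vertex of the piece. Summing over $\tau'$ and $K'$ gives $\mathbb E[\mathbf 1_{\mathcal A}Q\mid Z_0]\le2rm\,\theta x_K$.

A move adds at most $r$ edges at any vertex. On $\mathcal E$, an overloaded inner vertex therefore forces $Q>C_0/r-1$. Averaging over $Z_0$ and applying Markov's inequality gives the second term. ∎

### Proof of Theorem 6.1:

The probability that move $\tau$ selects $K$ and survives is at most $\theta x_K\,r(1-\theta)^\tau$. Moreover,
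$$\sum_{\tau\ge0}\theta\min\{\gamma,\ r(1-\theta)^\tau\}\le\sqrt{\gamma r}\sum_{\tau\ge0}\theta(1-\theta)^{\tau/2}\le2\sqrt{\gamma r}.$$
Sum over $K$ and $e\in Y_K$, using Lemma 6.4 and (6). This gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\ell(Z)]\le18k\,(\alpha+2\sqrt{\gamma r}).$$
Since $\gamma\to0$ as $C_0\to\infty$, we can choose $C_0=C_0(k,\epsilon)$ to make the right side at most $\epsilon/180$. By Markov's inequality, with probability at least $0.89$ the walk lies in $\mathcal E$ and has $\mathbb E_{Z_0}\ell(Z)\le\epsilon/18$. Lemma 6.3 completes the proof. ∎

### Proof of Theorem 1.2:

We use the rounding theorem of Lau and Singh [9]. Suppose a nonnegative edge vector has value at least 1 on every cut separating terminals, and at most an integer $b'_v$ at each vertex $v$ that has a bound. Then one can find in polynomial time a Steiner tree of at most twice its cost, with degrees at most $b'_v+3$.

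For each connected component of $F'$, add a new vertex without a degree bound. Join it to every vertex of that component by an edge of size 0 and value 1. Together with $y$, this satisfies the hypothesis for $b'_v=\lceil\frac52b_v\rceil+1$. Round, discard the auxiliary edges and add $F'$. The result connects $R$, and its degrees are at most
$$(\tfrac32b_v+C_0)+(\tfrac52b_v+5)=4b_v+C_0+5 .$$
In the event of Theorem 6.1, the edges added to $F'$ have size at most $\epsilon/3$.

By Lemma 2.2 and Markov's inequality, with probability at least $1-e^\eta/20>0.91$ we have $\Psi^i_0\le20k$ for all $i$. In that case, (1) and the choice of $\delta$ give $c_i(F)\le(\ln4+\epsilon/3)L_i+\epsilon/3$. As in (4), any Steiner tree in the repaired graph then has original costs at most $\ln4+\epsilon$. Both events hold with probability at least $0.8$. ∎

## 7 Tree augmentation

Root the given tree, and identify each link with its tree path. In this section, $n$ counts vertices and links together. A set of links is *$t$-thin* if at most $t$ of them contain any one vertex. We use the decomposition theorem of Traub and Zenklusen.

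**Lemma 7.1** [15] Let $F^*$ cover the tree, and let $U$ be a family of edge-disjoint vertical paths with nonnegative weights. For every positive integer $t$, there is a partition of $F^*$ into $t$-thin sets with the following property. Apart from a subfamily holding at most a $1/t$ fraction of the weight, every path of $U$ is covered by a single part.

Take $J=X=2$ and $\theta=1/(4n)$. Choose rationals $\eta$ and $\delta$ with $\rho(1+\eta)\le\frac32+\frac\epsilon2$ and $(2\delta/\eta)\ln3k\le\epsilon/2$. Put
$$\Delta=2\delta,\quad M=\frac k\delta,\quad\Lambda=\frac{16k^2}\delta,\quad t=\Bigl\lceil\frac{2\Lambda}\eta\Bigr\rceil,\quad\nu=\frac{6(k+\Lambda)}\delta,\quad\delta_0=\frac{\eta\delta}{12t\nu^2}.$$

Guess the set $E_0$ of links of size above $\delta_0$ in a feasible solution $F^*$. It has at most $k/\delta_0$ members. Let $B_i=1-c_i(E_0)+\eta$. Set the costs of $E_0$ to zero, and delete the other links of size above $\delta_0$.

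The witnesses are vertical paths that partition the tree edges. Each is carried by one copy of a link containing it, and has the costs of that link.

Any cover by vertical paths can be shortened to such a partition. Take a highest unassigned edge, choose a path through it, assign to that path all of its edges from there down, and repeat. Paths that receive nothing are discarded. We start from a 2-approximate cover for $\sigma$ [5], split each link into at most two vertical paths, and shorten. The initial costs are at most $2k=M\Delta$.

A move is a pair $(F^+,D)$ in which $F^+$ covers $D\subseteq U$. It retires $D$, adds the vertical halves of the links of $F^+$ as witnesses, and shortens.

**Lemma 7.2** Suppose $\sigma(U)\le\Lambda$. There are at most $n$ moves whose sets $D$ partition $U$ and whose sets $F^+$ have total $c_i$-cost at most $B_i$ for every $i$. In each of them, $F^+$ is $t$-thin and $\sigma(F^+),\sigma(D)\le\delta$.

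**Proof:** Apply Lemma 7.1 with weights $\sigma$, and assign each covered witness to one part that covers it. For a given part, place the size of each of its links and witnesses on one edge of the corresponding path. Each tree edge receives load at most $(t+1)\delta_0\le\delta/6$.

Repeatedly take a deepest vertex with remaining load at least $\delta/6$ below it. Each child branch there has load less than $\delta/3$. So we can cut off a union of such branches with load between $\delta/6$ and $\delta/2$. After $z$ cuts, the edges are divided into at most $z+1$ subtrees, each of load at most $\delta/2$. These subtrees meet only at the chosen vertices. Over all parts, at most $\nu$ cuts are made.

For each subtree, let $D$ be the assigned witnesses inside it. Let $F^+$ be the links of the part that lie inside it or contain a chosen vertex. Then $F^+$ is $t$-thin, covers $D$, and has size at most $\delta/2+t\nu\delta_0\le\delta$. Repeated links add size at most $(z+1)tz\delta_0$ for this part, and at most $2t\nu^2\delta_0$ overall.

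An assigned witness that lies in no single subtree contains the parent edge of a chosen vertex. There are therefore at most $\nu$ such witnesses. Give each of them, and each exceptional witness of Lemma 7.1, a move of its own that buys its link again. The total size beyond $F^*$ is at most
$$2t\nu^2\delta_0+\nu\delta_0+\Lambda/t\le\eta .$$
Finally, discard the moves with $D=\emptyset$. ∎

### Proof of Theorem 1.3:

As long as we make Lagrangean steps, Lemma 2.3 gives $(1-\kappa)^Nc_i(F)\le2$. The minimality of $N$ gives $(1-\kappa)^N\ge1/(4M)$. Hence $\sigma(U)\le2\sigma(F)\le16kM=\Lambda$, and Lemma 7.2 applies.

A new link carries at most two witnesses, so $\sum_i\lambda_i\xi_i$ is at most
$$\sum_i\lambda_i\bigl[(1+\eta)\,g_\tau(2)\,c_i(F^+)-(1-\eta)\,p_i(D)\bigr]. \tag{7}$$
Choose each move of Lemma 7.2 with probability $\theta$, and the empty move otherwise. The expectation of (7) is then at most $-\sum_i\lambda_i\zeta_i$.

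It therefore suffices to minimize (7) over moves with $F^+$ $t$-thin and $s(F^+),s(D)\le n$, where again $s=\lfloor n\sigma/\delta\rfloor$ on each link and witness. These moves include those of Lemma 7.2, and all of them are $\Delta$-light.

The minimum is found by dynamic programming on the tree. The state at a vertex records three things:

- the at most $t$ chosen links containing the vertex;
- whether the witness on its parent edge belongs to $D$;
- the two totals of $s$ accumulated so far.

Children are merged one at a time. Adjacent vertices must agree on the links through their common edge. Consecutive edges of a witness must agree on its membership in $D$, and every edge of a witness in $D$ must lie in a chosen link. Each link and witness is charged once, at its top. There are $n^{O(t)}$ states, so each step takes polynomial time. Precision is handled as in Section 4.

After $N$ steps, Lemma 2.3 bounds the original costs of the distinct links in $F$ by
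$$c_i(E_0)+\rho\,(1-c_i(E_0)+\eta)+\epsilon/2\le\tfrac32+\epsilon .$$
Trying all choices of $E_0$ completes the proof. ∎
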